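# Packet Loss of Traffic-Aware TDMA Schedules in Long Multi-Hop Networks with Finite Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

A traffic-aware TDMA schedule gives every node one slot per slotframe for its own packets and one for each descendant. All links then saturate at the same load. The analytical model of Kauer and Turau estimates the resulting queue drops with one Markov chain per node and treats receptions as independent. This paper asks how the true loss grows with the number of hops.

We consider a line of $N$ nodes with Poisson traffic exactly at the saturation load. The number $N$ is large and the queue length satisfies $K\ge b\exp(C\sqrt{\ln N})$, where $b\le N$ is the burstiness of the schedule. The line is shown to drop $\exp(\Theta(\sqrt{\ln N}))/K$ packets per slotframe, whereas the model predicts $O(\ln N)/K$. Under the same assumptions, the lower bound holds for every routing tree.

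## 1 Introduction

Industrial wireless networks use time-slotted medium access to exclude collisions, which leaves full queues as a main cause of loss. Kauer and Turau [1] calculate this loss node by node. They also present two schedules that assign slots in proportion to subtree sizes. Their evaluation shows that the queue length matters most near saturation, and that it matters more in the deeper of their two networks.

This raises a question. How fast does the loss of such a schedule at saturation grow with the depth, and does the node-by-node model capture that growth?

At this load, the only spare capacity of a node consists of the slots that its predecessors leave idle. The model spreads these slots independently over time, while in the network they are clustered on many time scales. Informally, each doubling of the number of predecessors changes their local rate by a random factor $1\pm\Theta(1/\sqrt{\ln N})$. These factors mostly cancel. On a long line, however, there are nodes and times at which of order $\ln N$ of them point the same way.

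For large $N$, Poisson traffic at saturation and queues satisfying condition (2) below, the following is proved:

- A line of $N$ nodes drops $\exp(\Theta(\sqrt{\ln N}))/K$ packets per slotframe under every traffic-aware schedule.
- The model of [1] predicts $O(\ln N)/K$ for this line. It is therefore too optimistic by more than any power of $\ln N$.
- The lower bound extends to all routing trees. The upper bound extends with the number of leaves as an additional factor.

Sect. 2 reviews earlier work and Sect. 3 states the main theorem. Sect. 4 expresses busy periods by optimal paths. The network is analyzed in Sect. 5 and the model in Sect. 6. Sect. 7 covers trees and Sect. 8 concludes. The estimates for optimal paths are proved in the appendices.

## 2 Related Work

The multi-hop model of [1] was validated by simulating 19 nodes under the Orchestra schedule. Vellambi, Torabkhani and Fekri [2] analyze finite-buffer lines with a single source. Miller, Patt-Shamir and Rosenbaum [3] study buffer sizes on a path under adversarial traffic. Glynn and Whitt [4] describe long series of unlimited queues by optimal paths in a Brownian environment.

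Because every node adds its own traffic, the weight of a path is here the white noise *below* it, not along it as in [4]. Such maxima occur in up-right and grid matching, where the factor $\ln^{3/4}n$ is due to Shor [5], Leighton and Shor [6], and Rhee and Talagrand [7]. Equation (7) is the Gaussian form of their result and is not claimed as new.

The closest techniques concern curves with Dirichlet energy in a Brownian potential. Otto, Palmieri and Wagner [8] use ordering of optimizers and binning of endpoints. Cubic exponential tails for the height appear there and in Dembin, Elboim and Peled [9]. Otto and Palmieri [10] obtain sharp asymptotics of the optimal value and explain the recursion over scales behind the exponent $3/4$. Appendices A and B adapt these ideas to monotone paths.

Queue drops depend on a different quantity, namely the size of a single step of the optimal path on events of polynomially small probability. We know of no earlier determination of this size or of the resulting loss.

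## 3 System Model

The nodes $v_1,\dots,v_N$ form a line. Node $v_j$ sends to $v_{j+1}$, and $v_N$ sends to the sink. Time is measured in slotframes of $l$ slots each. A schedule is *traffic-aware* if $v_j$ has exactly $j$ transmission slots per slotframe, none of which is one of its reception slots. Transmissions never fail. The nodes generate packets according to independent Poisson processes of rate one.

The queue policy is that of [1]. Let $q$ be the queue level at the start of a slot, let $\tau\in\{0,1\}$ indicate a transmission slot, and let $A$ count the packets generated or received in the slot. A packet is sent if $\tau=1$ and $q>0$. The next level is

$$q'=(q-\tau)^++\min(A,K-q).\tag{1}$$

A transmission slot with $q=0$ is *idle*.

The *burstiness* $b$ is the largest absolute difference between the numbers of transmission and reception slots of a node in an initial segment of the slotframe. Always $1\le b\le N$. Given enough channels, $b=1$ is attained by assigning to $v_j$ the first $j$ positive slot numbers with the parity of $j$.

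The empty state can be reached from every state, so the network has a unique stationary distribution at slotframe boundaries. Let $\lambda$ be the stationary mean number of packets dropped per slotframe in the whole network.

The model of [1] applies (1) to each node separately. In slot $i$, node $v_j$ receives a packet independently of everything else with probability $\mu_{j-1,i}$, the stationary probability that the chain of $v_{j-1}$ sends in that slot. The predicted loss is $\hat\lambda=N-\sum_i\mu_{N,i}$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

**Theorem 1.** *There are $c,C,N_0>0$ such that for all $N\ge N_0$, all traffic-aware schedules and all*

$$K\ge b\exp\big(C\sqrt{\ln N}\big),\tag{2}$$

*the line satisfies*

$$\frac{\exp(c\sqrt{\ln N})}{K}\le\lambda\le\frac{\exp(C\sqrt{\ln N})}{K},\qquad \hat\lambda\le\frac{C\ln N}{K}.$$

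In particular, $K\ge N^2$ suffices for every schedule when $N$ is large. This includes both traffic-aware schedules of [1].

## 4 Queue Model

### 4.1 Idle Slots

Consider first unlimited queues that start empty. Book each transmission at the middle of its slot and each generated packet at the end of its slot. Let $A_j(t)$, $S_j(t)$ and $H_j(t)$ count the generated packets, transmission slots and idle slots of $v_j$ up to time $t$. Put $S_0=0$ and $Y_j=A_j+S_{j-1}-S_j$. The queue levels $Q_j$ satisfy the reflection formulas

$$Q_j=Y_j-H_{j-1}+H_j,\qquad H_j(t)=\max_{0\le r\le t}\big(H_{j-1}(r)-Y_j(r)\big),\tag{3}$$

$$Q_j(t)=\max_{0\le r\le t}\big(Y_j(t)-Y_j(r)-H_{j-1}(t)+H_{j-1}(r)\big).\tag{4}$$

For the plain line, $H_0=0$. The formulas also hold for a segment of the line, where $H_0$ counts the idle slots of the preceding node.

They hold as well if $H_0$ counts *tokens*. A token enters at $v_1$, travels instantly towards the sink and removes the first packet it meets. In this case $H_j$ also counts the tokens that pass $v_j$.

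Fix $j$ and $t$, and define

$$f_i(s)=\frac{Y_{j+1-i}(t)-Y_{j+1-i}(t-K^2s)}{K},\qquad h(s)=\frac{H_0(t)-H_0(t-K^2s)}{K}.$$

Iterating (3) shows that $H_j(t)$ is obtained by maximizing

$$\sum_{i=1}^jf_i(s_i)-h(s_j)\quad\text{over }0\le s_1\le\dots\le s_j\le t/K^2.\tag{5}$$

For a maximizer $s$, the time $r=t-K^2s_1$ attains the maximum in (3). Hence $H_j$ is constant on $[r,t]$ and $Q_j(t)\le Y_j(t)-Y_j(r)$.

### 4.2 Brownian Approximation

By the Komlós–Major–Tusnády theorem [11, Sect. 7.5], a unit Poisson process $\Pi$ can be coupled with a standard Brownian motion $Z$ so that, for $T\ge1$ and $x>0$,

$$P\Big(\sup_{t\le T}|\Pi(t)-t-Z(t)|>C\ln T+x\Big)\le Ce^{-cx}.$$

Apply this independently at each node. We have $|S_j(t)-S_{j-1}(t)-t|\le b+1$, and booking changes a Poisson count by at most the packets of one slotframe. So with probability at least $1-1/N$,

$$\max_{j\le N}\ \sup_{t\le NK^2}|Y_j(t)-Z_j(t)|\le b+C\ln(NK)=:\varepsilon K/4.\tag{6}$$

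For any prescribed constant $C'$, we have $\varepsilon\le\exp(-C'\sqrt{\ln N})$ once $N_0$ and the constant in (2) are large enough.

Take the $Z_j$ two-sided, and define $B_i$ from $Z_{j+1-i}$ as $f_i$ was defined from $Y_{j+1-i}$. The $B_i$ are independent standard Brownian motions, and (6) gives $|f_i-B_i|\le\varepsilon/2$.

A *path* is a nondecreasing vector. Let $\mathcal P_n(x,y)$ be the set of paths of length $n$ with entries in $[x,y]$, and put

$$W(s)=\sum_iB_i(s_i),\qquad L_n(x,y)=\max_{\mathcal P_n(x,y)}W,\qquad a_n=E\,L_n(0,1).$$

By scaling, $E\,L_n(x,y)=a_n\sqrt{y-x}$. By Gaussian concentration, $L_n(0,y)/\sqrt{ny}$ has variance at most one and exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. Appendix A shows that

$$a_n=\Theta\big(\sqrt n\,\ln^{3/4}(2n)\big).\tag{7}$$

### 4.3 Length of Busy Periods

Call a nonnegative path $s$ *$\varepsilon$-optimal* if, for every index $r$,

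$$\sum_{i\le r}B_i(s_i)\ge L_r(0,s_r)-\varepsilon r.$$

On the event (6), every maximizer of (5) is $\varepsilon$-optimal. Indeed, its first $r$ entries can be replaced by any path in $\mathcal P_r(0,s_r)$ without increasing the term $h$.

The next two statements are proved in Appendices B and C. They compare the first step of such a path with its average step.

**Proposition 2.** *There is an integer $M\ge2$ such that, for every integer $\nu\ge1$, the following holds with probability at least $1-e^{-4\nu^2}$. Every $2^{-M\nu}$-optimal path of length $2^k$ with $k\le\nu^2$ and $s_1\ge2^{-\nu}$ satisfies $s_{2^k}>2^{k-M\nu}$.*

**Proposition 3.** *There are $c,C_1>0$ such that every $n=2^m\ge2$ admits a number $y\ge1$ with $e^{c\sqrt m}\le n/y\le e^{C_1\sqrt m}$ for which, with probability at least $n^{-C_1}$, both of the following hold:*

1. *$L_n(0,4y)-L_n(0,y)\ge\sqrt{ny}/3$.*
2. *Every $e^{-C_1\sqrt m}$-optimal path of length $n$ with $s_n\ge y$ satisfies $s_1\ge1$.*

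## 5 Multi-Hop Loss

### 5.1 Upper Bound

Let $\nu=\lceil\sqrt{\log_2N}\rceil$ and $u=2^{M\nu+3}$. By (2) we may assume $u\le K$ and $\varepsilon\le2^{-M\nu}$. Feed the line of unlimited queues with tokens according to $H_0(t)=\lfloor u\lfloor t\rfloor/K\rfloor$.

We first show that, with probability at least $1/2$, no queue exceeds $K/2$ up to time $NK^2$.

Fix $j$ and $t$, and let $s$ maximize (5). The zero path has value zero and $h(x)\ge ux-2/K$. On the event (6), therefore,

$$us_j\le L_j(0,s_j)+j.$$

Put $y=j2^{-M\nu-1}$, so that $uy=4j$. If $2^iy\le s_j\le2^{i+1}y$ for some $i\ge0$, then $L_j(0,2^{i+1}y)\ge2^{i+1}j$. By (7) and concentration, this has probability at most $\exp(-2^{i+M\nu-1})$ for large $N$. The sum over $i$ is at most $e^{-4\nu^2}$.

Outside these events, $s_{2^k}\le s_j<2^{k-M\nu}$ for $k=\lfloor\log_2j\rfloor$. Proposition 2 then gives $s_1<2^{-\nu}$, with a further exceptional probability $e^{-4\nu^2}$.

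Apply this to all $j$ and all multiples $t$ of $K^22^{-\nu}$ in $[0,NK^2]$. There are at most $2^{3\nu^2+1}$ such pairs, so the total exceptional probability tends to zero. Also, with probability tending to one, no $Y_j$ changes by more than $K/4$ over an interval of length at most $K^22^{-\nu}$. This follows from (6) and a Brownian union bound of size $CN^22^\nu\exp(-c2^\nu)$.

Hence $Q_j\le K/4$ at all grid times, and (4) gives $Q_j\le K/2$ between them.

Now define a reference network that works in independent cycles. Each cycle starts empty and follows the line with tokens. If some queue holds at least $K$ packets at the end of a slot, all queues are emptied after that slot and after every remaining slot of the slotframe, and the cycle ends. Otherwise the queues are emptied and the cycle ends after $NK^2$ slotframes. The cycle length $T$ satisfies $E\,T\ge NK^2/2$.

The real network delivers at least as many packets as the reference network. To see this, note that their levels obey

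$$q'\ge\min\big((q-\tau)^++A,\,K-1\big),\qquad \tilde q'\le\min\big((\tilde q-\tau)^++\tilde A,\,K-1\big).$$

With the same generated packets, induction over the slots gives $\tilde q\le q$ and $\tilde A\le A$ at all nodes.

In one cycle, tokens remove at most $uT/K$ packets. Every other lost packet was either among the at most $NK$ packets queued at the start of the last slotframe, or was generated in it. The maximum of $NK^2$ Poisson variables of mean $N$ has expectation at most $N+\sqrt{NK^2\cdot N}\le2NK$. The renewal reward theorem yields

$$\lambda\le\frac uK+\frac{3NK}{NK^2/2}=\frac{u+6}{K}.$$

This is the upper bound of Theorem 1.

### 5.2 Lower Bound

Let $n=2^m$ be the largest power of two with $n^{C_1+2}\le\sqrt N$, and take $y$ from Proposition 3. Since $m\ge c\ln N$, we are done unless $K\lambda\le\sqrt{n/y}/60$. Assume this inequality.

Start the real network in its stationary distribution, and fix a segment of $n+1$ consecutive nodes. We show that this segment drops at least $c/(Kn^{C_1+1})$ packets per slotframe.

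Consider a copy of the segment with unlimited, initially empty queues and the same input. Number its nodes $1,\dots,n+1$, and use (5) with $j=n$ and $t=4nK^2$.

The mean number of idle slots of the preceding node per slotframe equals the mean number of drops up to that node, which is at most $\lambda$. Therefore $E\,h(4y)\le5yK\lambda\le\sqrt{ny}/12$. The following events are independent:

- $h(4y)\le\sqrt{ny}/6$, which has probability at least $1/2$;
- the event of Proposition 3;
- $Z_{n+1}(t)-Z_{n+1}(t-K^2)\ge3K$.

They hold together with (6) with probability at least $cn^{-C_1}$, because $1/N$ is negligible in comparison.

On this event, a path with $s_n\le y$ has value at most $L_n(0,y)+n\varepsilon/2$ in (5). The maximum is at least $L_n(0,4y)-n\varepsilon/2-\sqrt{ny}/6$. By (2) we may assume $n\varepsilon<\sqrt{ny}/6$ and $\varepsilon\le e^{-C_1\sqrt m}$. Every maximizer then has $s_n>y$, and hence $s_1\ge1$.

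Node $n$ of the copy thus has no idle slot in $(t-K^2,t]$. By (4), $Q_{n+1}(t)\ge2K$.

Let $U$ count the drops of the real segment up to time $t$. Take a second unlimited copy that starts with the real queue contents. By induction over the slots, its levels dominate those of both the real segment and the first copy. It therefore sends at least as many packets as the real segment, so its total content exceeds the real content by at most $U$. It follows that $Q_{n+1}(t)\le K+U$.

Hence $E\,U\ge cKn^{-C_1}$, and division by $t$ proves the claim about the segment. There are at least $N/(4n)$ disjoint segments, so

$$K\lambda\ge cN/n^{C_1+2}\ge c\sqrt N.$$

The lower bound of Theorem 1 follows.

## 6 Comparing Model and Network

In the model, let $\hat h_j=j-\sum_i\mu_{j,i}$ be the mean number of idle slots of $v_j$ per slotframe, with $\hat h_0=0$. By flow conservation, $v_j$ drops $\hat h_j-\hat h_{j-1}$ packets per slotframe. Also $\hat\lambda=\hat h_N$.

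Put $\theta=2\ln N/K$, so that $\theta b\le1$. Assume inductively that $\hat h_{j-1}\le1$.

Consider the stationary chain of $v_j$ over the slots $i=1,\dots,l$. Let $X_i$ be the number of arrivals minus $\tau_i$, let $I_i$ indicate an idle slot, and let $U_i$ count the drops. Then

$$q_i+U_i=q_{i-1}+I_i+X_i.$$

Here $X_i$ is independent of $q_{i-1}$, and $U_i>0$ implies $q_i\ge K-1$. With $m_i=Ee^{\theta q_i}$ and $\Phi_i=\prod_{k\le i}Ee^{\theta X_k}$, this gives

$$\frac{m_i+\theta e^{\theta(K-1)}EU_i}{\Phi_i}\le\frac{m_{i-1}+2\theta\,EI_i}{\Phi_{i-1}}.$$

A reception slot that is empty with probability $\pi$ contributes $\theta+\ln(1-\pi+\pi e^{-\theta})$ to $\ln\Phi_i$. The logarithm lies between $-\theta\pi$ and $-\theta\pi/2$, and the values $\pi$ sum to $\hat h_{j-1}$. Consequently

$$|\ln\Phi_i|\le4,\qquad 1-1/\Phi_l\le\ln\Phi_l\le\theta^2-\theta\hat h_{j-1}/2.$$

Summing over $i$ and using $m_l=m_0\le e^{\theta K}=N^2$, we obtain

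$$\hat h_j-\hat h_{j-1}\le C(\theta-\hat h_{j-1}/2)^++CN^{-2}\hat h_j.$$

Thus $(1-CN^{-2})\hat h_j\le\max(\hat h_{j-1},(C+2)\theta)$. By induction,

$$\hat h_j\le(C+2)\theta\,(1-CN^{-2})^{-j}\le2(C+2)\theta\le1.$$

This completes the proof of Theorem 1. ∎

## 7 Possible Extensions

### 7.1 Routing Trees

On a routing tree, a traffic-aware schedule gives each node as many transmission slots as its subtree has nodes. The burstiness is defined as before.

**Corollary 4.** *Consider a routing tree with $N\ge N_0$ nodes besides the sink and with $\ell$ leaves. For unit Poisson traffic, a traffic-aware schedule and $K$ satisfying (2),*

$$c\max\big(\ell,\ e^{c\sqrt{\ln N}}\big)\le K\lambda\le\ell\,e^{C\sqrt{\ln N}}.$$

*Proof.* For the upper bound, feed tokens to every leaf. For each node, choose a chain leading to it from a leaf. Side branches add nondecreasing terms to $H_{j-1}$ in (3). This decreases $Q_j$ by (4). It also increases the increments of $H_j$, because

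$$H_j(t')-H_j(t)=\Big(\max_{t\le r\le t'}\big[(H_{j-1}-Y_j)(r)-(H_{j-1}-Y_j)(t)\big]-Q_j(t)\Big)^+.$$

The queue is therefore bounded by that of the isolated chain. Sect. 5.1 applies with token loss $\ell u/K$.

For the lower bound, a leaf generates at least $K^2+2K$ packets in $K^2$ slotframes with probability at least $c$. It then drops at least $K$ of them. So $K\lambda\ge c\ell$, which suffices if $\ell\ge N^{1/4}$.

Otherwise, at least $N-2\ell$ nodes have exactly one child, and they form at most $2\ell$ chains. Since $n\le N^{1/4}$, these chains contain at least $N/(4n)$ disjoint segments of $n+1$ nodes. Sect. 5.2 applies to each segment. ∎

### 7.2 Limits of the Analysis

The constants in the two exponents do not match, and $N_0$ is not explicit. The theorem therefore makes no statement about networks of the sizes evaluated in [1]. Queues that violate (2), other loads and protocols in which a full node stops its children are not covered.

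## 8 Conclusion

For long lines at saturation with queues satisfying (2), a traffic-aware schedule drops $\exp(\Theta(\sqrt{\ln N}))/K$ packets per slotframe. This is far below the order $N/K$ of $N$ separate saturated queues, so the reuse of idle slots is effective. It is less effective than a model with independent receptions predicts, and the ratio exceeds every power of $\ln N$. Whether $\ln(K\lambda)/\sqrt{\ln N}$ converges remains open.

## Appendix A: Fluctuations of Optimal Paths

### Order and Correlation

A continuous Gaussian process on a compact metric space almost surely has a unique maximizer if its increments between distinct points have positive variance [12, Lemma 2.6]. Write $g^{x,y}$ for the maximizer of $W$ on $\mathcal P_n(x,y)$. It has the law of $x+(y-x)g^{0,1}$. Reversing time and the order of the indices shows that $E\sum_ig_i^{0,1}=n/2$. Put

$$\rho_n=\max_i\big|g_i^{0,1}-(i-\tfrac12)/n\big|.$$

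For the entrywise maximum and minimum of two paths,

$$W(s\vee t)+W(s\wedge t)=W(s)+W(t).\tag{8}$$

Write $\mathcal S\succeq\mathcal S'$ if $s\vee t\in\mathcal S$ and $s\wedge t\in\mathcal S'$ for all $s\in\mathcal S$ and $t\in\mathcal S'$. We use two standard lattice arguments [13] for such compact sets.

*Ordering.* If $s$ and $t$ maximize $W$ on $\mathcal S$ and $\mathcal S'$, then so do $s\vee t$ and $s\wedge t$. Hence $s\ge t$ if either maximizer is unique. In particular, optimal paths increase with their endpoints.

*Association.* For sets of nonnegative paths, the difference $\max_{\mathcal S}W-\max_{\mathcal S'}W$ does not decrease when nondecreasing functions are added to the $B_i$. To see this, apply (8) to the old maximizer on $\mathcal S$ and the new maximizer on $\mathcal S'$.

After piecewise linear interpolation of the $B_i$, such differences are nondecreasing functions of independent increments. They are therefore associated, and association passes to limits in distribution [14]. So the probability that several such differences all reach given thresholds is at least the product of the individual probabilities.

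Concatenating paths gives

$$a_n\sqrt x+a_{n'}\sqrt{x'}\le a_{n+n'}\sqrt{x+x'}.\tag{9}$$

Thus $a_n$ is nondecreasing and $a_{2n}\ge\sqrt2a_n$. Also $a_1=\sqrt{2/\pi}$. From now on $n$ is a power of two, and

$$\delta_n=(n/a_n^2)^{1/3}<1.2,\qquad \sigma_n=\sqrt{n\delta_n}=a_n\delta_n^2.$$

### Dependence on the Endpoints

Let $F_n=L_n-EL_n$. Fix a pair $(x_0,y_0)$ with $0\le y_0-x_0\le1$. Let $\Omega(w)$ be the oscillation of $F_n(x,y)$ over all $x\le y$ with $|x-x_0|\le w$ and $|y-y_0|\le w$.

**Lemma 5.** *For $p\ge2$,*

$$\|\Omega(w)\|_p\le C\sqrt{pn(w+\kappa_p)},$$

*where $\kappa_2=0$ and $\kappa_p=\|\rho_n\|_p$ for $p>2$.*

*Proof.* By continuity, it suffices to treat finitely many pairs. We use the rotation argument of Maurey and Pisier [15]. Let $B'$ be an independent copy of $B$, with weights $W'$. For each $\phi$, the pair

$$B^\phi=B\sin\phi+B'\cos\phi,\qquad \dot B^\phi=B\cos\phi-B'\sin\phi$$

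has the law of $(B,B')$. The value of $L_n(x,y)$ in $B^\phi$ is Lipschitz in $\phi$. Almost everywhere, its derivative is the $\dot B^\phi$-weight of the $B^\phi$-optimal path. Integration over $[0,\pi/2]$ and Jensen's inequality give

$$\|\Omega(w)\|_p\le\tfrac\pi2\,\big\|\operatorname{osc}_{x,y}W'(g^{x,y})\big\|_p.$$

Condition on $B$. All these paths lie between $g^\pm=g^{x_0\pm w,\,y_0\pm w}$, in a region of area $\mathcal A=\sum_i(g_i^+-g_i^-)$.

No two of them satisfy $g_i<\tilde g_i$, $g_j>\tilde g_j$ and $g_k<\tilde g_k$ with $i<j<k$. Otherwise, exchange their entries on the maximal interval around $j$ on which $g>\tilde g$. Both paths remain admissible and their total weight is unchanged, which contradicts uniqueness.

Hence the sets $\{(i,r):g_i^-<r\le g_i\}$ shatter no three points with distinct indices. They also shatter no two points with the same index. Their VC dimension is thus at most two, so they can be covered by $C\zeta^{-C}$ balls of $L^2$-radius $\zeta\sqrt{\mathcal A}$ for $0<\zeta<1$. Since $W'(g)-W'(g^-)$ is the white noise of such a set, Dudley's entropy bound shows that the oscillation has conditional $L^p$-norm at most $C\sqrt{p\mathcal A}$. Both facts are in [16, Ch. 8].

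Finally, translation invariance gives $E\mathcal A=2nw$, and scaling gives $\|\mathcal A\|_p\le2n(w+\|\rho_n\|_p)$. ∎

Define the *radius* $R$ at $(x_0,y_0)$ as the least $r\ge0$ such that $\Omega(w)\le a_nr(r+w)$ for all $w\ge0$. If $R>r$, then $\Omega(2^{i+1}r)>a_n2^ir^2$ for some $i\ge0$. Markov's inequality, summed over $i$, yields

$$P(R>r)\le\big(Cp\,\delta_n^3(r+\kappa_p)/r^4\big)^{p/2}.\tag{10}$$

The case $p=2$ shows that $ER^2\le C\delta_n^2$.

### Doubling the Length

Let $V(z)=L_n(0,z)+L_n'(z,1)$, where $L_n'$ uses $B_{n+1},\dots,B_{2n}$. Then $L_{2n}(0,1)=\max_zV(z)$. For $|\beta|\le1/2$, put

$$\psi(\beta)=\sqrt2-\sqrt{1/2+\beta}-\sqrt{1/2-\beta}\in[\beta^2/2,\,2\beta^2].$$

Let $\bar R$ be the sum of the radii of the two halves at $(0,\frac12)$ and $(\frac12,1)$. Then

$$\big|V(\tfrac12+\beta)-V(\tfrac12)+a_n\psi(\beta)\big|\le a_n\bar R(\bar R+|\beta|).\tag{11}$$

So every maximizer of $V$ is within $3\bar R$ of $\frac12$, and $\max V-V(\frac12)\le\frac32a_n\bar R^2$. Taking expectations gives

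$$1\le(\delta_n/\delta_{2n})^{3/2}=\frac{a_{2n}}{\sqrt2a_n}\le1+C\delta_n^2.\tag{12}$$

**Lemma 6.** *For all $\alpha>0$,*

$$P(\rho_n>\alpha\delta_n)+P(R>\alpha\delta_n)\le Ce^{-c\alpha^3}.$$

*Proof.* For a large constant $J$, we show by induction that

$$P(\rho_n>\alpha J\delta_n)\le e^{-\alpha^3}\quad\text{for all }\alpha\ge2.\tag{13}$$

This is trivial for $n=1$. If it holds for $n$, then $\kappa_p\le CJ\delta_np^{1/3}$. With $p=2\alpha^3$, inequality (10) gives

$$P(R>\alpha\sqrt J\delta_n)\le(C/J)^{\alpha^3}\le e^{-2\alpha^3}.$$

It remains to deduce (13) for $2n$. Put $r=\alpha J\delta_{2n}$. Since $\rho_{2n}\le1$, we may assume $r<1$. Then $\delta_{2n}<1/J$, and (12) gives $\delta_n\le\frac76\delta_{2n}$ for large $J$.

If $3\bar R\le r/8$, each half of the optimal path lies between the optimal half paths with splitting points $\frac12\pm\frac r8$. In that case $\rho_{2n}$ is at most $r/8$ plus $5/8$ times the maximum of four variables distributed as $\rho_n$. Therefore

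$$P(\rho_{2n}>r)\le P(\bar R>r/24)+4P(\rho_n>7r/5)\le2e^{-2\alpha^3}+4e^{-(6\alpha/5)^3}\le e^{-\alpha^3}.\qquad∎$$

### Displacement of the Midpoint

**Lemma 7.** *We have $\delta_{2^k}=\Theta((k+1)^{-1/2})$. Moreover, there is $\eta\in(0,\frac14]$ such that, for every power of two $n$, with probability at least $c$,*

$$L_{2n}(0,1)-\max\{W(s):s\in\mathcal P_{2n}(0,1),\ s_n\le\tfrac12+\eta\delta_n\}\ge c\sigma_n.$$

*Proof.* Let $0<\eta\le\frac14$ and $w=\eta\delta_n$. Let $V_-$, $V_0$ and $V_+$ be the maxima of $V$ on $[0,\frac12-w]$, $[\frac12-w,\frac12+w]$ and $[\frac12+w,1]$. By (11) and Lemma 6, each differs from $V(\frac12)$ by at most $C\sigma_n$ in $L^2$.

The maximum of $V$ on $[z,z']$ is the maximum of $W$ over the paths in $\mathcal P_{2n}(0,1)$ with $s_n\le z'$ and $s_{n+1}\ge z$. These sets increase with $(z,z')$ in the order $\succeq$. So the region between the optimal paths for $V_-$ and $V_+$ contains the region $\mathcal D$ between those for $V(\frac12-w)$ and $V(\frac12+w)$. By scaling, $\mathcal D$ has expected area $2nw$.

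Consider the tube

$$\{(i,r):1\le i\le2n,\ |r-(i-\tfrac12)/(2n)|\le D\delta_n\}.$$

Lemma 6 gives $\|\rho_n\|_5\le C\delta_n$. The part of $\mathcal D$ outside the tube therefore has expected area at most $Cn\delta_n/D^4$. This is at most $nw$ for $D=C\eta^{-1/4}$.

Let $G$ be the white noise of the tube, normalized to variance one, and let $\Delta=V_+-V_-$. The derivative of $\Delta$ with respect to the noise is the indicator of the region between the two optimal paths. Gaussian integration by parts gives

$$E[\Delta G]\ge\frac{nw}{\sqrt{4nD\delta_n}}\ge c\eta^{9/8}\sigma_n.$$

By Hölder's inequality, $E[\Delta G]\le(E|\Delta|)^{2/3}(E|\Delta G^3|)^{1/3}$, and $E|\Delta G^3|\le C\sigma_n$. Hence, with $c$ independent of $\eta$,

$$E|\Delta|\ge c\eta^{27/16}\sigma_n.\tag{14}$$

It follows that

$$a_{2n}\ge E\max(V_+,V_-)\ge\sqrt2a_n-2\eta^2\sigma_n+\tfrac12E|\Delta|.$$

Since $27/16<2$, a small $\eta$ gives $a_{2n}\ge\sqrt2a_n+c_1\sigma_n$ for a constant $c_1>0$. Together with (12), this shows $c\le\delta_{2n}^{-2}-\delta_n^{-2}\le C$. The first claim follows, and so does (7).

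By Lemma 5, $EV_0\le\sqrt2a_n+C\sqrt\eta\,\sigma_n$. Now fix $\eta$ so small that $E(\max V-V_0)\ge c_1\sigma_n/2$. By reversal symmetry and (14), both $(V_+-V_0)^+$ and $(V_+-V_-)^+$ have mean at least $c\sigma_n$.

By the Paley–Zygmund inequality, each of them is at least $c\sigma_n$ with probability at least $c$. By association, the two events hold together with probability at least $c^2$. This proves the second claim. ∎

## Appendix B: Proof of Proposition 2

### Rounding a Path

Suppose that a path $s$ violates the statement, and take the least $k$ with $s_{2^k}\le2^{k-M\nu}$. Then $1\le k\le\nu^2$. Put $x_{-1}=0$ and $x_i=s_{2^i}$. Minimality gives $x_i>2^{i-1-M\nu}$ for $0\le i\le k$.

Round $x_i$ up to the nearest number $\bar x_i=2^{i+z_i/\nu}$ with $z_i\in\mathbb Z$, and put $\bar x_{-1}=0$. Then

$$z_0\ge-\nu^2,\qquad -M\nu^2-\nu<z_k\le-M\nu^2.$$

Let block $0$ consist of the index $1$, and let block $i\ge1$ consist of the indices $2^{i-1}+1,\dots,2^i$. Write $n_i$ for the size of block $i$ and $L^{(i)}$ for its maximal weights. Let $R_i$ be its radius at $(\bar x_{i-1}/\bar x_i,1)$ after Brownian rescaling of time by $\bar x_i$. For every fixed sequence $z$, the $R_i$ are independent and satisfy Lemma 6.

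### Comparison with a Compressed Path

For $0\le j<k$, write $x_j=(\frac12+\beta_j)x_{j+1}$. Suppose that $\beta=\beta_j>0$. Put $x_i'=x_i/(1+2\beta)$ for $i\le j$ and $x_{j+1}'=x_{j+1}$. Since $s$ is $2^{-M\nu}$-optimal,

$$\sum_{i=0}^{j+1}\Big(L^{(i)}(x_{i-1}',x_i')-L^{(i)}(x_{i-1},x_i)\Big)\le2^{j+1-M\nu}.$$

Split each $L^{(i)}(x,y)$ into $a_{n_i}\sqrt{y-x}$ and its centered part. By (9),

$$\sum_{i\le j}a_{n_i}\sqrt{x_i-x_{i-1}}\le a_{2^j}\sqrt{x_j}.$$

The first parts therefore contribute at least $a_{2^j}\sqrt{x_{j+1}}\,\psi(\beta)$ to the sum.

Both argument pairs of block $i$ are within $(2\beta+1/\nu)\bar x_i$ of $(\bar x_{i-1},\bar x_i)$. Its centered part thus changes by at most

$$a_{n_i}\sqrt{\bar x_i}\,R_i(R_i+2\beta+1/\nu).$$

We have $a_{n_i}\le2^{(i-j)/2}a_{2^j}$ and $\bar x_i\le2x_{j+1}$. Dividing by $a_{2^j}\sqrt{x_{j+1}}\ge c2^{j-M\nu/2}$ gives

$$\beta^2\le C\sum_{i\le j+1}2^{(i-j)/2}R_i(R_i+\beta+1/\nu)+C/\nu^2.$$

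Consequently, with constants independent of $M\ge2$,

$$\beta_j^+\le C\sum_{i\le j+1}2^{(i-j)/4}R_i+C/\nu.\tag{15}$$

### Counting

Put $d_j=z_j-z_{j+1}$ and $S=\sum_{j<k}|d_j|$. Then $d_j\le1+3\nu\beta_j^+$ and $\sum_jd_j\ge(M-1)\nu^2>0$. By (15),

$$(M-1)\nu^2\le S\le2\sum_jd_j^+\le C_0\nu\sum_{i\le k}R_i+C_0\nu^2.\tag{16}$$

For fixed $k$ and $z$, Lemmas 6 and 7 give

$$\ln E\exp\Big(C_0\nu\sum_{i\le k}R_i\Big)\le C\sum_{i\le\nu^2}\big(1+\nu^{3/2}(i+1)^{-3/4}\big)\le C\nu^2.$$

So (16) has probability at most $e^{C\nu^2-S}$.

The sequence $z$ is determined by $z_k$ and the $d_j$. There are at most $\nu^3$ choices of $(k,z_k)$, and $\sum_{d\in\mathbb Z}e^{-|d|/2}<5$. A violating path therefore exists with probability at most

$$\nu^3\,e^{C\nu^2}\,5^{\nu^2}\,e^{-(M-1)\nu^2/2}.$$

This is at most $e^{-4\nu^2}$ for large $M$. ∎

## Appendix C: Proof of Proposition 3

Take $\eta$ from Lemma 7, and define

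$$y_0=1,\qquad y_{k+1}=\frac{y_k}{\frac12+\eta\delta_{2^k}},\qquad y=y_m.$$

The sequence increases, and Lemma 7 gives $e^{c\sqrt k}\le2^k/y_k\le e^{C\sqrt k}$.

For $0\le k<m$, let $\mathcal S_k=\mathcal P_{2^{k+1}}(0,y_{k+1})$ and $\mathcal S_k'=\{s\in\mathcal S_k:s_{2^k}\le y_k\}$. Then $\mathcal S_k\succeq\mathcal S_k'$. By Lemma 7 and scaling, the event

$$\mathcal E_k=\Big\{\max_{\mathcal S_k}W-\max_{\mathcal S_k'}W\ge c\sigma_{2^k}\sqrt{y_{k+1}}\Big\}$$

has probability at least $c$. Its threshold exceeds $2^{k+1}e^{-C_1\sqrt m}$ if $C_1$ is large.

The nonnegative variable $L_n(0,4y)-L_n(0,y)$ has mean $a_n\sqrt y\ge\sqrt{2ny/\pi}$ and standard deviation at most $3\sqrt{ny}$. By the Paley–Zygmund inequality, statement 1 has probability at least $c$. Association shows that it holds together with all $\mathcal E_k$ with probability at least $c^{m+1}\ge n^{-C_1}$.

On this event, let $s$ be $e^{-C_1\sqrt m}$-optimal with $s_n\ge y_m$. We show by downward induction that $s_{2^k}\ge y_k$ for all $k$.

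Suppose that $s_{2^{k+1}}\ge y_{k+1}$ but $s_{2^k}<y_k$. Let $\tilde s$ consist of the first $2^{k+1}$ entries of $s$, and let $g$ maximize $W$ on $\mathcal S_k$. Then $g\wedge\tilde s\in\mathcal S_k'$ and $g\vee\tilde s\in\mathcal P_{2^{k+1}}(0,s_{2^{k+1}})$. By (8),

$$W(g\vee\tilde s)-W(\tilde s)=W(g)-W(g\wedge\tilde s)>2^{k+1}e^{-C_1\sqrt m}.$$

This contradicts the assumption on $s$. Hence $s_1\ge y_0=1$, which is statement 2. ∎
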